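# ESTIMATES OF LOCATION AT HIGH CONFIDENCE: THE COST OF NOT KNOWING THE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Hodges and Lehmann (1963) showed how to turn a rank test into an estimate of a shift or of a center of symmetry, and so obtained estimates that lose little asymptotically against the mean. The mean, however, is often a weak opponent. A more demanding standard is the best estimate available to someone who knows the error distribution $F$. How many more observations are needed by someone who does not?

For a fixed $F$ with finite Fisher information and a fixed confidence level, the limiting answer is none; see Stein (1956), van Eeden (1970), Beran (1974) and Stone (1975). Gupta, Lee and Price (2023) gave a finite-sample version in terms of the information of a smoothed distribution. Compton and Valiant (2025) came within logarithmic factors of the bound for known $F$ when $F$ is a mixture of symmetric log-concave densities with a common center. They also showed that at a fixed confidence level this cannot be done for all symmetric unimodal densities. Wang and Gao (2026) replaced the logarithms by an unspecified constant for symmetric unimodal densities with monotone hazard rate, which include the symmetric log-concave ones.

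The purpose of this paper is to show that, when high confidence is required, the cost has an exact worst-case value: a factor of four. Suppose that an estimate $T$, which may be designed for $F$, uses two samples of size $n$, or $2n$ observations from a symmetric distribution, and errs by $w$ or more with probability at most $\delta$. Let $0<\eta<1$, put $L=\log(1/\delta)$, and suppose that $C\le L\le n/C$, where $C$ depends only on $\eta$. We construct an estimate, depending on $\delta$ and $\eta$ but not on $F$ or $w$, which *with $4+\eta$ times as many observations errs by more than $w/2$ with probability at most $\delta$*. This holds in each of the following cases:

(a) $F$ is arbitrary, and $n$ exceeds a bound depending on $F$, $w$ and $\eta$;

(b) $F$ has a density $f$ for which every set $\{x:f(x-u)>\lambda f(x)\}$, $\lambda>1$, is a union of at most $d$ intervals, and $L\ge Cd\log^2n$;

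(c) $F$ has a unimodal density, and $L\ge Cn^{1/3}\log^2n$;

(d) $F$ has a log-concave density;

(e) $F$ is arbitrary, and $T$ is monotone in each observation in the sense of Section 2.

In (a)–(d) the competitor $T$ is unrestricted, and in (b)–(e) the result is uniform in $F$. Case (b) covers the Cauchy and $t$ distributions and finite normal mixtures, among them the usual gross error model. No symmetry is assumed in the two-sample problem.

Where the best error for known $F$ is proportional to $n^{-1/2}$, four times as many observations only halve the error even if $F$ is known, so that essentially nothing is lost. In general the loss is real. For a center of symmetry no factor below 4 will do in cases (a), (b) and (e), even among finite normal mixtures and even if $w/2$ is replaced by any multiple of $w$. A second estimate, which does not depend on $\delta$, attains error $w$ under the same conditions. A guarantee of this second kind turns out to be incompatible with full efficiency at the normal distribution in the sense of Bahadur (1960).

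Section 2 bounds what can be done when $F$ is known. The test statistics are constructed in Sections 3 and 4, and are inverted in Section 5 to give estimates and distribution-free confidence sets. After a study of grouping in Section 6, the comparison above is proved in Section 7. The two impossibility results are given in Sections 8 and 9. We do not determine the best factor for the two-sample problem, or for unimodal or log-concave densities alone; in the last case it is shown to be at most 2. The constant $C$ is not evaluated, and no claim is made that the estimates are easy to compute.

Several of the ideas used are old. Two-point bounds for error probabilities of location estimates go back to Huber (1968) and Sievers (1978). Estimation by way of Hellinger distance is due to Le Cam (1973), Beran (1978) and Birgé (2006). The factor 4 is the square of a factor 2 from the triangle inequality, of the kind found for minimum distance functionals by Donoho and Liu (1988). Section 3 is in the spirit of Hoeffding (1965), and the fraction of an error exponent that can be attained universally was studied for tests by Feder and Merhav (2002). Concave majorants describe the best monotone score in Feng, Kao, Xu and Samworth (2024). Preliminary samples are used to choose scores or weights by Gupta, Lee and Price and by Wang and Gao.

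**2. Bounds for a known distribution.** Let $X_1,\dots,X_m;Y_1,\dots,Y_n$ be independent, with

$$(2.1)\qquad \Pr\{X_i\le x\}=F(x-\xi),\qquad \Pr\{Y_j\le x\}=F(x-\xi-\Delta).$$

We take $m\ge n$ and put $N=m+n$, $\nu=mn/N$. The letter $F$ also denotes the corresponding measure, and $F_u$ its translate to the right by $u$.

In the one-sample problem $Z_1,\dots,Z_{2n}$ have distribution $F_\theta$, with $F$ symmetric about zero. On putting $X_i=-Z_i$ and $Y_j=Z_{n+j}$, this becomes the case $m=n$, $\xi=-\theta$, $\Delta=2\theta$ of (2.1). Estimates of $\theta$ and of $\Delta$ then correspond by a factor 2, and everything through Section 7 applies to both problems.

An estimate $T$ is called *$(w,\delta)$-accurate* at $F$ if $\Pr\{|T-\Delta|\ge w\}\le\delta$ for all values of the parameters. It is called *monotone* if it is nonincreasing in each $x_i$ and nondecreasing in each $y_j$. Examples are the Hodges–Lehmann estimates with increasing scores, and those based on means, medians, and trimmed or Winsorized means.

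The affinity of distributions $P,Q$ with densities $p,q$ with respect to some measure is $r=\int\sqrt{pq}$. Put $\kappa(\epsilon)=\frac14(1+\epsilon)^{-3/2}$ and

$$D^+(\epsilon)=\sup_A[Q(A)-(1+\epsilon)P(A)],\qquad D^-(\epsilon)=\sup_B[P(B)-(1+\epsilon)Q(B)],$$

and let $D=D^++D^-$. Since $\int_0^\infty(q-(1+\epsilon)p)_+\kappa(\epsilon)\,d\epsilon=\frac12(\sqrt q-\sqrt p)_+^2$, we have

$$(2.2)\qquad 1-r=\int_0^\infty D(\epsilon)\kappa(\epsilon)\,d\epsilon .$$

Throughout, $\gamma$ is a fixed number in $(0,1/25)$, and $C$ denotes constants depending only on $\gamma$. For any nonincreasing $D\ge0$, any $\lambda\ge1$ and any $\epsilon^*\ge\gamma^{-2}$,

$$(2.3)\qquad \int_0^{\epsilon^*}D(\lambda\epsilon)\kappa(\epsilon)\,d\epsilon\ \ge\ \frac{1-\gamma}{\lambda}\int_0^\infty D(\epsilon)\kappa(\epsilon)\,d\epsilon,$$

because $\kappa$ is decreasing and has at most the fraction $\gamma$ of its mass beyond $\epsilon^*$.

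Three affinities will be needed.

- $\rho(u)$ is the affinity of $F$ and $F_u$, and $\bar\rho(w)=\sup_{|u|\ge w}\rho(u)$.
- $\rho_k(u)$ is the infimum of $\sum_I\sqrt{F(I)F_u(I)}$ over partitions of the line into at most $k$ intervals, and $\bar\rho_k(w)=\sup_{|u|\ge w}\rho_k(u)$. Both $\rho$ and $\rho_k$ are even, and $\rho_k\ge\rho$.
- $\rho_*(w)$, for $w>0$, is defined by (2.2) with $P=F$ and $Q=F_w$, but with $A$ restricted to upper and $B$ to lower half-lines. The empty set and the whole line are admitted. The restricted suprema are written $D_*^\pm$, and their sum $D_*$.

If $F$ has a log-concave density, the likelihood ratio of $F_w$ to $F$ is monotone, and hence $\rho_*(w)=\rho(w)$.

LEMMA 1. *Let $P,Q$ have affinity $r>0$, and put $\mu=r^{-1}\int\sqrt{pq}\log(q/p)$. The error probabilities of any test of $P^M$ against $Q^M$ have a sum of at least*

$$r^M\exp\{-M|\mu|/2-[2M(1-r)/r]^{1/2}\}.$$

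*For tests of $Q^n\times P^n$ against $P^n\times Q^n$, the same holds with $M=2n$ and with $\mu$ replaced by $0$.*

PROOF. The sum is at least the integral of the smaller joint density. This equals $r^ME\,e^{-|S|/2}$, where $S$ is the log likelihood ratio and the $M$ observations are independent with density $\sqrt{pq}/r$. The mean of $S$ is $M\mu$ in the first case and $0$ in the second. Its variance is at most $8M(1-r)/r$, since $\sqrt{pq}\log^2(q/p)\le4(\sqrt q-\sqrt p)^2$. Jensen's inequality gives the result.

LEMMA 2. *Let $m=n$, let $T$ be $(w,\delta)$-accurate at $F$, and let $C\le L=\log(1/\delta)\le n/C$ with $C$ sufficiently large. Then*

$$(2.4)\qquad 1-r\ge(1-\gamma)L/(2n)$$

*for $r=\bar\rho(w)$. If $T$ is monotone, (2.4) also holds for $r=\rho_*(w)$.*

PROOF. Let $u\ge w$, $P=F_{-u/2}$ and $Q=F_{u/2}$. The distributions $Q^n\times P^n$ and $P^n\times Q^n$ have $\Delta=-u$ and $\Delta=u$, and both satisfy $\xi=-\Delta/2$. The test $\phi=1\{T>0\}$ separates them with error probabilities at most $\delta$. If $r=\rho(u)>0$, Lemma 1 gives

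$$(2.5)\qquad L\le\log2+2n(1-r)/r+2[n(1-r)/r]^{1/2}.$$

If (2.4) failed for this $r$, we would have $r>1-1/(2C)$. The right side of (2.5) would then be at most $\log2+(1-\gamma)L/r+(2L/r)^{1/2}$, which is less than $L$ for large $C$. This proves the first assertion.

For the second take $u=w$. Let $R$ be the least concave majorant on $[0,1]$ of the points $(P(A),Q(A))$, with $A$ an upper half-line, made continuous at $0$. Let $U$ be uniform on $(0,1)$, and let $V$ have distribution function $R$. Because $R$ is concave, the functions $D^\pm$ for the distributions of $U$ and $V$ are

$$\sup_t[R(t)-(1+\epsilon)t]\quad\text{and}\quad\sup_t[1-t-(1+\epsilon)(1-R(t))].$$

These equal $D_*^\pm(\epsilon)$, so that the distributions of $U$ and $V$ have affinity $\rho_*(w)$.

Put $\chi(t)=\inf\{y:P(y,\infty)\le t\}$ for $0<t<1$, and $\chi(0)=\infty$. Then $\chi(U)$ has distribution $P$, while

$$\Pr\{\chi(V)>y\}=R(P(y,\infty))\ge Q(y,\infty).$$

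Extend $\phi$ to infinite arguments by successive monotone limits. By monotonicity, $\phi$ applied to the $\chi$-values tests $(V^n,U^n)$ against $(U^n,V^n)$ with error probabilities at most $\delta$. The preceding argument now applies with $r=\rho_*(w)$.

**3. Rank statistics with step scores.** In this section and the next, probabilities are computed for $\xi=\Delta=0$. For a positive function $v$ let

$$(3.1)\qquad h_v(x,y)=\prod_jv(y_j)\Big/\Big[\binom Nn^{-1}\sum_S\prod_{z\in S}v(z)\Big],$$

where $S$ runs through all choices of $n$ of the $N$ observations. This is a conditional likelihood ratio of the kind considered by Lehmann and Stein (1949). Its reciprocal is the value at $a_i=v(x_i)$, $b_j=1/v(y_j)$ of

$$\Psi(a,b)=\binom Nn^{-1}\sum_{|I|=|J|}\ \prod_{i\in I}a_i\prod_{j\in J}b_j,$$

where $I\subset\{1,\dots,m\}$ and $J\subset\{1,\dots,n\}$. The function $\Psi$ increases in each of its positive arguments.

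We use Theorem 4 of Hoeffding (1963): a convex function of a hypergeometric variable has expectation no greater than the same function of the corresponding binomial variable.

LEMMA 3. (i) *For a class $\mathcal V$ of positive functions, $E\max_{v\in\mathcal V}h_v(X,Y)$ is at most the expected number of distinct restrictions of members of $\mathcal V$ to the pooled sample.*

(ii) *If the $a_i$ and $b_j$ are independent and positive, with means $\bar a$ and $\bar b$, then $E\Psi(a,b)\le\exp\{-\nu(1-\bar a\bar b)\}$.*

PROOF. Given the pooled sample, each $h_v$ has expectation 1. Bounding the maximum by a sum gives (i). In (ii), $E\Psi=E(\bar a\bar b)^H$, where $H$ is the number of $X$'s among $n$ observations chosen at random. By Hoeffding's theorem this is at most $[1-(m/N)(1-\bar a\bar b)]^n$, and (ii) follows.

Let $\mathcal V_k$ consist of the functions that are constant on each of at most $k$ intervals partitioning the line, with values in $\{j/N^2:j=N,\dots,N^3\}$. Put

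$$(3.2)\qquad h^{(1)}=\max_{1\le k\le N}N^{-5k}\max_{v\in\mathcal V_k}h_v .$$

This statistic depends only on the ranks and the pattern of ties.

LEMMA 4. *We have $Eh^{(1)}(X,Y)\le1$. For all $k\ge1$, $w>0$ and $c\ge1$,*

$$\Pr\{h^{(1)}(X,Y+u)\le c\text{ for some }|u|\ge w\}\le cN^{35k}\exp\{-\nu(1-\bar\rho_k(w)^2)\}.$$

PROOF. The class $\mathcal V_k$ has at most $N^{4k}$ restrictions to $N$ points, so that $Eh^{(1)}\le\sum_kN^{-k}\le1$.

The second assertion is trivial for $k>N$. Let $k\le N$, $r=\bar\rho_k(w)$ and $|u|\ge w$. Choose a partition into at most $k$ intervals whose masses $p_i,q_i$ under $F,F_u$ satisfy $\sum\sqrt{p_iq_i}\le r+1/N$. On the $i$th interval let $v$ be $\sqrt{q_i/p_i}$, with $0/0=1$, truncated to $[1/N,N]$ and rounded up to a permitted value. Then $Ev(X_1)$ and $E[1/v(Y_1+u)]$ are at most $r+3/N$.

Write each observation as $F^{-1}$ of a uniform variable. The functions $v\circ F^{-1}$ and $1/v(F^{-1}+u)$ have at most $k$ steps on $(0,1)$. Replace each by its maximum on every cell of the grid of mesh $N^{-3}$. This changes it on fewer than $k$ cells, and so raises its integral by at most $1/N$. The new functions have at most $2k$ steps, with at most $N^3$ possible end points and $N^3$ possible values. As $u$ varies, therefore, at most $N^{24k}$ pairs occur.

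For each pair $\bar a\bar b\le(r+4/N)^2\le r^2+16/N$. Since $\nu\le N/4$, Lemma 3 gives $E\Psi\le e^4\exp\{-\nu(1-r^2)\}$. If $h^{(1)}(X,Y+u)\le c$, then $\Psi\ge N^{-5k}/c$ for the pair belonging to $u$. Markov's inequality and summation over the pairs complete the proof, since $e^4\le N^6$.

**4. Estimated monotone scores.** The factor $N^{35k}$ prevents Lemma 4 from giving sharp results at a fixed confidence level. For monotone scores it can be removed. The part of the score that belongs to likelihood ratios near 1 will be estimated from a small preliminary sample. The remaining part involves only a few extreme observations, and all its possibilities can be tried.

For an interval $I$, let $I^+$ and $I^-$ be the parts of the line to its right and left. Put

$$g^\pm(I,\epsilon)=F(I)-\epsilon F(I^\pm),\qquad g^\pm(\emptyset,\epsilon)=0.$$

With $I=[y,z]$ associate $A_I=(z,\infty)$ and $B_I=(-\infty,z]$, both being empty if $I$ is. If $z-y<w$, then

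$$(4.1)\qquad F_w(A_I)-(1+\epsilon)F(A_I)\ge g^+(I,\epsilon),\qquad F(B_I)-(1+\epsilon)F_w(B_I)\ge g^-(I,\epsilon).$$

Conversely, a half-line differs from its translate by a half-open interval of length $w$, which can be exhausted by closed intervals. It follows that

$$(4.2)\qquad D_*^\pm(\epsilon)=\sup\{g^\pm(I,\epsilon):I\text{ closed and of length less than }w\}.$$

Let $A(\epsilon)$ be upper and $B(\epsilon)$ lower half-lines, piecewise constant in $\epsilon>0$ and empty for large $\epsilon$. They need not be nested. They define a nondecreasing function $v=v_+/v_-$ by

$$(4.3)\qquad v_+=1+\int_0^\infty\frac{1_{A(\epsilon)}\,d\epsilon}{2\sqrt{1+\epsilon}},\qquad v_-=1+\int_0^\infty\frac{1_{B(\epsilon)}\,d\epsilon}{2\sqrt{1+\epsilon}} .$$

Put $\Gamma(v)=1-\frac12[\int v\,dF+\int v^{-1}dF_w]$.

LEMMA 5. *If $A(\epsilon)$ and $B(\epsilon)$ are associated with closed intervals $I_+(\epsilon)$ and $I_-(\epsilon)$ of length less than $w$, then*

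$$(4.4)\qquad \Gamma(v)\ge\int_0^\infty[g^+(I_+(\epsilon),\epsilon)+g^-(I_-(\epsilon),\epsilon)]\,\kappa(\epsilon)\,d\epsilon .$$

PROOF. Substitute $t=\sqrt{1+\epsilon}$. At each point, $v_+-1$ is the length of a set of values $t>1$. The integral of $t^{-2}$ over this set is at most $\int_1^{v_+}t^{-2}dt$. Hence $1-1/v_+\ge2\int1_{A(\epsilon)}\kappa\,d\epsilon$, while $v_+-1=2\int1_{A(\epsilon)}(1+\epsilon)\kappa\,d\epsilon$. The same holds for $v_-$ and $B$. Since $v_\pm\ge1$,

$$v-1\le(v_+-1)+(1/v_--1),\qquad 1/v-1\le(1/v_+-1)+(v_--1).$$

Integrate these with respect to $F$ and $F_w$, add, and use (4.1).

The preliminary sample consists of the first $\ell=\lceil\gamma n\rceil$ of the $X$'s. Its empirical distribution is denoted by $\hat F$.

LEMMA 6. *Let $s\ge1$ and $b(\epsilon)=C[s+\log(2/\epsilon)]/n$, with $C$ sufficiently large. With probability at least $1-e^{-s}$, for all intervals $I$, both signs and all $0<\epsilon\le1$,*

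$$|\hat F(I)-F(I)|\le\gamma F(I)+\gamma\epsilon F(I^\pm)+b(\epsilon),\qquad|\hat F(I^\pm)-F(I^\pm)|\le\gamma F(I^\pm)+b(\epsilon).$$

PROOF. By the quantile transformation we may take $F$ uniform on $(0,1)$. By Bernstein's inequality, the number of preliminary observations in $(i/\ell,(i+j)/\ell]$ differs from $j$ by at most $\gamma j/2+Ct$, except with probability $2e^{-t}$. Take $t=s+\log[4(i+2)^2(j+1)^2]$ and sum over $i\ge0$, $j\ge1$. Do the same counting from the right. The total exceptional probability is at most $e^{-s}$.

Any interval lies between two grid intervals, the inner one possibly empty, whose lengths differ from its own by at most $2/\ell$. Since $C\log(j+1)\le\gamma j/2+C'$, we obtain for both signs

$$\ell|\hat F(I)-F(I)|\le\gamma\ell F(I)+C[s+\log(2+\ell F(I^\pm))].$$

Applied to half-lines, this gives the second inequality of the lemma. The first follows from $C\log(2+x)\le\gamma\epsilon x+C'\log(2/\epsilon)$.

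We now define, from the preliminary sample, a class $\mathcal W_s$ of functions (4.3) for each $s=1,\dots,2n$. Put $\lambda=1+9\gamma$ and

$$\hat g^\pm(I,\epsilon)=(1-\gamma)\hat F(I)-(1+3\gamma)\epsilon\hat F(I^\pm),\qquad\hat g^\pm(\emptyset,\epsilon)=0 .$$

Let $d$ range over the distances between preliminary observations, including $0$. Let $\hat D_d^\pm(\epsilon)$ be the maximum of $\hat g^\pm(I,\epsilon)$ over the empty set and the closed intervals of length at most $d$ whose end points are preliminary observations. Ties are resolved by a fixed rule in terms of the ranks of the end points. Put

$$M_s(d)=\int_0^{1/s}(\hat D_d^++\hat D_d^-)\,\kappa\,d\epsilon .$$

Finally let $\epsilon_i=\lambda^i/s$, and let $J$ be the least integer with $\epsilon_J\ge\gamma^{-2}$, so that $J\le C\log 2s$. A member of $\mathcal W_s$ is obtained by the following choices.

(A) Choose an integer $j$ with $0\le j\le s$ such that $nM_s(d)\ge j$ for some $d$, and let $d_j$ be the least such $d$. For $\epsilon\le1/s$, use the half-lines associated with the maximizers in $\hat D_{d_j}^\pm(\epsilon)$.

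(B) On each of $(\epsilon_{i-1},\epsilon_i]$, $i=1,\dots,J$, let $A(\epsilon)$ and $B(\epsilon)$ be any fixed half-lines, possibly empty, each containing at most $100s^3$ preliminary observations. Beyond $\epsilon_J$ let both be empty.

LEMMA 7. *Let $w>0$, $K=1-\rho_*(w)$ and $s=\max(1,\lceil2nK\rceil)$. With probability at least $1-3e^{-s}$, some $v\in\mathcal W_s$ has $\Gamma(v)\ge(1-19\gamma)K-C/n$.*

PROOF. On the event of Lemma 6, for $\epsilon\le1$,

$$(4.5)\qquad(1-\gamma)^2g^\pm(I,\lambda\epsilon)-3b(\epsilon)\le\hat g^\pm(I,\epsilon)\le g^\pm(I,\epsilon)+3b(\epsilon).$$

This uses $(1+3\gamma)(1-\gamma)-\gamma\ge1$ and $(1+3\gamma)(1+\gamma)+\gamma\le\lambda(1-\gamma)^2$. Note also that $\int_0^{1/s}b\,d\epsilon\le C/n$.

Let $d$ be the largest preliminary distance less than $w$. If a closed interval contains preliminary observations, shrinking it to their span leaves $\hat g^\pm$ unchanged. If it contains none, then $\hat g^\pm\le0$. Thus (4.2) and (4.5) give

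$$M_s(d)\ge K_0-C/n,\qquad\text{where}\quad K_0=\lambda^{-1}\int_0^{1/s}D_*(\lambda\epsilon)\kappa(\epsilon)\,d\epsilon\le K\le s/n.$$

In (A) take $j=\min(s,\lfloor nM_s(d)\rfloor)$. Then $d_j\le d<w$ and $M_s(d_j)\ge j/n\ge K_0-C/n$. By the right half of (4.5), the range $\epsilon\le1/s$ contributes at least $K_0-C/n$ to (4.4).

For (B) choose, without reference to the data, closed intervals $I$ of length less than $w$ with $g^\pm(I,\epsilon_i)\ge\max(0,D_*^\pm(\epsilon_i)-1/n)$. Then $g^\pm(I,\epsilon)\ge D_*^\pm(\lambda\epsilon)-1/n$ on $(\epsilon_{i-1},\epsilon_i]$. We must check that the associated half-lines are permitted.

If $I$ is not empty, $g^\pm(I,1/s)\ge0$ gives $F(I^\pm)\le sF(I)$. Hence $g^\pm(I,\epsilon)\ge F(I)/2$ for $\epsilon\le1/(2s)$, and in this range $\kappa\ge1/8$. Therefore $K\ge F(I)/(32s)$, and

$$F(I\cup I^\pm)\le2sF(I)\le64s^2K\le32s^3/n.$$

On each side, the largest of the chosen half-lines thus contains a binomial number of preliminary observations with mean at most $32s^3$. This number exceeds $100s^3$ with probability at most $\exp\{32(e-1)s^3-100s^3\}\le e^{-s}$.

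Outside the three exceptional events, Lemma 5 and (2.3) give

$$\Gamma(v)\ge\lambda^{-1}\int_0^{\epsilon_J}D_*(\lambda\epsilon)\kappa(\epsilon)\,d\epsilon-C/n\ge(1-\gamma)\lambda^{-2}K-C/n,$$

which proves the lemma.

The main sample consists of the $Y$'s and the next $m'=\min(m-\ell,\lceil n/\gamma\rceil)$ of the $X$'s. Note that $m'n/(m'+n)\ge(1-\gamma)\nu-1$. With $h_v$ computed from the main sample, put

$$(4.6)\qquad h^{(2)}=c_\gamma\max_{1\le s\le2n}e^{-\gamma s}\max_{v\in\mathcal W_s}h_v .$$

LEMMA 8. *The constant $c_\gamma>0$ can be chosen, depending only on $\gamma$, so that $Eh^{(2)}(X,Y)\le1$. For all $w>0$ and $c\ge1$,*

$$\Pr\{h^{(2)}(X,Y+u)\le c\text{ for some }u\ge w\}\le Cc\exp\{-(1-24\gamma)\nu(1-\rho_*(w)^2)\}.$$

PROOF. Let $H_+$ and $H_-$ be the largest numbers of main observations in an upper and in a lower half-line permitted by (B). Then $\mathcal W_s$ has at most $(s+1)(1+H_+)^J(1+H_-)^J$ restrictions to the main sample.

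The preliminary observations form a fraction at least $\gamma^2/2$ of all those used. If $H_+\ge t$, then the $t$ largest of all those used, with ties broken at random, include at most $100s^3$ preliminary ones. This number is hypergeometric with mean at least $\gamma^2t/2$. Hoeffding's exponential bound gives $\Pr\{H_+\ge t\}\le\exp(-\gamma^4t/8)$ for integers $t\ge400s^3/\gamma^2$, and likewise for $H_-$. Hence $E(1+H_\pm)^{2J}\le[C(s^3+J)]^{2J}$. By the Schwarz inequality and Lemma 3(i), applied conditionally on the preliminary sample,

$$E\max_{v\in\mathcal W_s}h_v\le\exp(C\log^22s).$$

Since $\sum_s\exp(C\log^22s-\gamma s)<\infty$, the first assertion follows.

Now take $K$, $s$ and $v$ from Lemma 7. The exceptional probability there is at most $3\exp\{-\nu(1-\rho_*^2)\}$. Otherwise

$$\int v\,dF\int v^{-1}dF_w\le(1-\Gamma(v))^2\le1-(1-19\gamma)(1-\rho_*^2)+C/n.$$

By Lemma 3(ii), the conditional expectation of $1/h_v(X,Y+w)$ is at most $C\exp\{-(1-20\gamma)\nu(1-\rho_*^2)\}$. Because $v$ is nondecreasing, $h_v(X,Y+u)\ge h_v(X,Y+w)$ for all $u\ge w$. Finally $s\le1+4\nu(1-\rho_*^2)$, since $n\le2\nu$. Markov's inequality completes the proof.

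**5. The estimates and their accuracy.** The test statistic to be inverted is

$$(5.1)\qquad h(x,y)=\tfrac13[h^{(1)}(x,y)+h^{(2)}(x,y)+h^{(2)}(-x,-y)].$$

It is unchanged by a common translation of both samples. As a function of $t$, $h(x,y-t)$ is a step function whose steps occur at the differences $y_j-x_i$. Let

$$S_\alpha=\{t:h(X,Y-t)\le1/\alpha\}.$$

Define $\hat\Delta_\delta$ as the average of the infimum and supremum of $S_{\delta/2}$. Define $\hat\Delta$ in the same way from the set on which $h(X,Y-t)$ is least. If the set concerned is empty or unbounded, use the median of the differences $Y_j-X_i$. Both estimates are translation equivariant. In the one-sample problem put $\hat\theta_\delta=\hat\Delta_\delta/2$ and $\hat\theta=\hat\Delta/2$.

Their accuracy is governed by

$$(5.2)\qquad\Lambda(w)=\max\Big\{\sup_{k\ge1}[\nu(1-\bar\rho_k(w)^2)-37k\log N],\ \ (1-24\gamma)\nu(1-\rho_*(w)^2)-C\Big\}.$$

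THEOREM 1. *The constant in (5.2) can be chosen, depending only on $\gamma$, so that for every $F$, all $m\ge n\ge1$, $w>0$ and $0<\alpha,\delta<1$:*

(i) *$\Pr\{\Delta\notin S_\alpha\}\le\alpha$ and $\Pr\{S_\alpha\not\subset(\Delta-w,\Delta+w)\}\le e^{-\Lambda(w)}/\alpha$;*

(ii) *if $\Lambda(w)\ge2\log(2/\delta)$, then $\Pr\{|\hat\Delta_\delta-\Delta|>w/2\}\le\delta$;*

(iii) *$\Pr\{|\hat\Delta-\Delta|>w\}\le2e^{-\Lambda(w)/2}$.*

PROOF. We may take $\xi=\Delta=0$. Then $Eh\le1$, which gives the first part of (i). If $h\le1/\alpha$, each of its three components is at most $3/\alpha$. By (4.2), reflection of $F$ interchanges $D_*^+$ and $D_*^-$, and so preserves $\rho_*$. The second part of (i) therefore follows from Lemmas 4 and 8.

A set that contains $\Delta$ and lies within $w$ of it has its midpoint within $w/2$ of $\Delta$. Thus (ii) follows from (i) with $\alpha=\delta/2$. If $\Delta\in S_\alpha$, every minimizer of $h(X,Y-t)$ lies in $S_\alpha$. Taking $\alpha=e^{-\Lambda(w)/2}$ gives (iii), which is trivial when $\Lambda(w)\le0$.

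**6. The effect of grouping.** To compare Theorem 1 with Lemma 2, we need to know how fast $\rho_k$ approaches $\rho$. Say that a density $f$ has *crossing number* at most $d$ if it satisfies the condition on level sets in (b) of Section 1. For the $t$ distributions the inequality there is quadratic, so that $d\le2$. For finite normal mixtures, repeated use of Rolle's theorem bounds $d$ in terms of the number of components.

LEMMA 9. (a) *For every $F$ and $w>0$, $\bar\rho_k(w)\to\bar\rho(w)<1$ as $k\to\infty$.*

(b) *If the crossing number is at most $d$, $0<\tau<\frac12$ and $k\ge Cd\log(1/\tau)$, then $1-\rho_k(u)\ge(1-2\gamma)(1-\rho(u))-\tau$ for all $u$.*

(c) *If $F$ has a unimodal density, $0<\tau<\frac12$ and $k\ge C\tau^{-1/2}\log(1/\tau)$, then $\rho_k(u)\le\rho(u)+6\tau$ for all $u$.*

PROOF. Put $a(v,u)=\frac12[\int v\,dF+\int v^{-1}dF_u]$. For a positive function $v$ with $k$ steps, $\rho_k(u)\le a(v,u)$.

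(a) Let $u\ge w$ and $\tau>0$. Truncate $(dF_u/dF)^{1/2}$ away from $0$ and $\infty$, and approximate it in $L^1(F+F_u)$. This gives a positive continuous $v$, constant outside a bounded interval, with $a(v,u)<\bar\rho(w)+\tau$. By continuity the inequality persists in a neighborhood of $u$. On approximating $v$ uniformly by a step function, we find a $k$ with $\rho_k\le\bar\rho(w)+2\tau$ throughout that neighborhood. Since $\rho_2(u)\to0$ as $u\to\infty$, finitely many neighborhoods suffice. Also $\bar\rho(w)<1$, because some upper half-line $A$ has $F_u(A)-F(A)\ge F_w(A)-F(A)>0$ for all $u\ge w$.

(b) Let $\epsilon_i=\tau(1+\gamma)^i$, stopping at the first value $\epsilon^*\ge\gamma^{-2}$. The sets that attain $D^\pm(\epsilon_i)$ for the pair $F,F_u$ generate a partition into at most $Cd\log(1/\tau)$ intervals. For the grouped distributions, the function corresponding to $D$ is at least $D((1+\gamma)\epsilon)$ on $(\tau,\epsilon^*]$. Now use (2.2), (2.3) and $D\kappa\le1$.

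(c) Let $u>0$ and $g=f(\cdot-u)$. Unimodality gives $\min(f,g)\le1/u$. Obtain $\tilde f,\tilde g$ by truncating $f,g$ to $[\tau^3/u,\tau^{-2}/u]$ and rounding up to a geometric grid of ratio $1+\sqrt\tau$. Put $v=1$ where $\max(f,g)\le\tau/u$, and $v=(\tilde g/\tilde f)^{1/2}$ elsewhere. This function has at most $C\tau^{-1/2}\log(1/\tau)$ steps. We bound the integral of $\frac12(fv+g/v)-\sqrt{fg}$ over three regions.

Where $\max(f,g)\le\tau/u$, the integrand is at most $\frac12|\min(f,\tau/u)-\min(g,\tau/u)|$. Since $\min(f,\tau/u)$ has total variation at most $2\tau/u$, the integral is at most $\tau$.

Elsewhere, if neither function is truncated, the integrand is $\sqrt{fg}(\cosh y-1)$ with $|y|\le\sqrt\tau/2$. The integral is again at most $\tau$.

In the remaining region suppose, say, that $g\ge f$. Then $g>\tau/u$ and $f\le1/u$, and either $f<\tau^3/u$ or $g>\tau^{-2}/u$. Hence $f\le\tau^2g$ and $1/(2\tau)\le v\le2\sqrt{g/f}$, so that the integrand is at most $2\tau g$. Together with the case $f>g$, this contributes at most $4\tau$.

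**7. Efficiency.** We can now prove the main result.

THEOREM 2. *Let $0<\eta<1$, and construct the estimates with $\gamma=\eta/200$. There is a constant $C$, depending only on $\eta$, with the following property. Let $T$ be based on two samples of size $n$ and be $(w,\delta)$-accurate at $F$. Suppose that $C\le L=\log(1/\delta)\le n/C$, and that one of the following conditions holds:*

(a) *$n\ge n_0(F,w,\eta)$, for a suitable finite $n_0$;*

(b) *$F$ has a density with crossing number at most $d$, and $L\ge Cd\log^2n$;*

(c) *$F$ has a unimodal density, and $L\ge Cn^{1/3}\log^2n$;*

(d) *$F$ has a log-concave density;*

(e) *$T$ is monotone.*

*Then the estimates based on two samples of size $\lceil(4+\eta)n\rceil$ satisfy*

$$(7.1)\qquad\Pr\{|\hat\Delta_\delta-\Delta|>w/2\}\le\delta,\qquad\Pr\{|\hat\Delta-\Delta|>w\}\le\delta .$$

*In case* (d), *samples of size $\lceil(2+\eta)n\rceil$ already give $\Pr\{|\hat\Delta_\delta-\Delta|>w\}\le\delta$. The same statements hold for a center of symmetry, with $\theta$ in place of $\Delta$ and each pair of samples replaced by one sample of the combined size.*

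PROOF. By Theorem 1, (7.1) follows if $\Lambda(w)\ge2L+2\log2$. Here $\nu\ge(2+\eta/2)n$. We take $C\ge1/\gamma$, so that (2.4) implies

$$(7.2)\qquad1-r^2\ge(1-2\gamma)L/n .$$

In case (a), choose $k$ by Lemma 9 so that $1-\bar\rho_k(w)^2\ge(1-\gamma)(1-\bar\rho(w)^2)$. For large $n$ we have $37k\log N\le\gamma\nu(1-\bar\rho(w)^2)$, and then $\Lambda(w)\ge(1-4\gamma)\nu L/n$.

In cases (b) and (c), apply Lemma 9 with $\tau=\gamma L/n\ge1/n$. The required $k$ is at most a constant times $d\log n$ and $(n/L)^{1/2}\log n$ respectively. Thus $37k\log N\le\gamma L$ when $C$ is large. By (2.4), $1-\bar\rho_k(w)\ge(1-15\gamma)L/(2n)$, and hence $\Lambda(w)\ge(1-16\gamma)\nu L/n-\gamma L$.

In cases (d) and (e), (7.2) holds with $r=\rho_*(w)$. In (d) this is because $\rho_*=\rho\le\bar\rho$, and in (e) it follows from the second part of Lemma 2. We use the second term of (5.2), whose additive constant is at most $\gamma L$ when $C$ is large.

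In every case, therefore,

$$\Lambda(w)\ge(2+\eta/2)(1-27\gamma)L\ge(2+\eta/10)L,$$

which suffices for large $C$.

If $f$ is log-concave, so is $\rho(u)=\int\sqrt{f(x)f(x-u)}\,dx$, because marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $\rho(2w)\le\rho(w)^2$, and (7.2) gives $1-\rho_*(2w)^2\ge2(1-3\gamma)L/n$. With $\nu\ge(1+\eta/2)n$ this yields $\Lambda(2w)\ge2L+2\log2$, and Theorem 1(ii) applies. The one-sample statements follow by the correspondence of Section 2.

If $F$ has a density, then $\bar\rho(w)\to1$ as $w\to0$. By (2.5), the restriction $L\le n/C$ is then automatic for small $w$ and large $n$, so that case (a) reaches the smallest error probabilities attainable with $F$ known.

**8. Optimality of the factor four.** The fraction $\frac12$ in (7.1) cannot be lowered for all $\eta$. For normal $F$ the difference of the means minimizes the maximum probability of an error of any given size, and four times as many observations exactly halve its error. In the one-sample problem the factor 4 is optimal in a stronger sense: it cannot be lowered however much accuracy is given up in exchange.

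THEOREM 3. *For each $0<c<4$ there is an $L_0$ with the following property. Given $a>0$ and $\beta_0>0$, there are a number $0<\beta<\beta_0$ and two finite normal mixtures $F^{(0)},F^{(1)}$, symmetric about zero, such that whenever $\beta N\ge L_0$ and $\delta=2e^{-\beta N}$:*

(i) *for each $F^{(i)}$, some monotone equivariant estimate based on $N$ observations has $\Pr\{|T-\theta|\ge a\}\le\delta$;*

(ii) *every estimate based on at most $cN$ observations has $\Pr\{|T-\theta|\ge\frac14\}>\delta$ for one of the two distributions and some $\theta$.*

PROOF. We may assume $a<1$. Let $k$ be large and $\beta=1/(2k+3)$. For $j=k+i$, let $F^{(i)}$ be the distribution of $B-j/2+\sigma W$, where $B$ is binomial $(j,\frac12)$ and $W$ is an independent standard normal variable.

(i) The estimate

$$T=\inf\Big\{t:\sum_{l=1}^N\lceil Z_l-t+j/2\rceil\le N(j+1)/2\Big\}$$

is monotone and equivariant. Take $\theta=0$. If $T\ge a$, the sum at $t=a/2$ exceeds $N(j+1)/2$; its terms are distributed as $B+\lceil\sigma W-a/2\rceil$. If $T\le-a$, the sum at $t=-a/2$ is at most $N(j+1)/2$; its terms are distributed as $B+1+\lceil\sigma W+a/2-1\rceil$.

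As $\sigma\to0$, the moment generating functions of the two rounded terms tend to 1. Moreover $E\exp\{\pm(2/j)(B-j/2)\}\le e^{1/(2j)}$. By the exponential Markov inequality, each of the two events has probability at most $\exp\{-N[1/(2j)-o(1)]\}$, where $o(1)$ refers to $\sigma\to0$ and does not depend on $N$. For small $\sigma$ this is at most $e^{-\beta N}$.

(ii) Place the two distributions at $\theta=k/2$ and $\theta=(k+1)/2$. Adding the normal term is a randomization. An estimate violating (ii) would therefore give a test of $P=$ binomial $(k,\frac12)$ against $Q=$ binomial $(k+1,\frac12)$, based on at most $cN$ observations, with error probabilities at most $\delta$.

We have $dP/dQ=1-V$, where $V=(2B-k-1)/(k+1)$. Under $Q$, $EV=0$, $EV^2=1/(k+1)$ and $E|V|^3=O(k^{-3/2})$. On $[-1,1]$,

$$\sqrt{1-x}=1-x/2-x^2/8+O(|x|^3),\qquad\sqrt{1-x}\,\log(1-x)=-x+O(|x|^3).$$

In the notation of Lemma 1, this gives $1-r=1/(8k)+O(k^{-3/2})$ and $\mu=O(k^{-3/2})$. That lemma then implies

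$$\beta N-\log4\le[c/4+O(k^{-1/2})]\beta N+O((\beta N)^{1/2}),$$

with absolute implied constants. This is false when $k$ and $\beta N$ exceed bounds depending only on $c$.

Since $\beta$ may be arbitrarily small and $N$ arbitrarily large, these examples fall under (a), (b) and (e) of Theorem 2. They have smooth densities and finite Fisher information. The factor four is thus present even for distributions to which the classical theory of adaptation applies.

**9. Estimates that do not depend on the confidence level.** The estimate $\hat\theta$ serves for all $\delta$ at once, but its error bound in (7.1) is twice that of $\hat\theta_\delta$. Some such loss is unavoidable. For a sequence $T_N$ of translation equivariant estimates of a center of symmetry, let

$$e(F,a)=\liminf_{N\to\infty}-N^{-1}\log\Pr\{|T_N-\theta|>a\}.$$

At the standard normal distribution $\Phi$, the mean has $e(\Phi,a)=a^2/2$. For $\hat\theta$, with one observation discarded when $N$ is odd, Theorem 1 and Lemma 9(a) give $e(F,a)\ge[1-\bar\rho(2a)^2]/8$ for every symmetric $F$. Hence for each $\lambda<\frac14$ there is a $\beta>0$ such that $\hat\theta$ satisfies

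$$(9.1)\qquad e(F,a)\ge\lambda\min\{1-\bar\rho(2a),\beta\}\quad\text{for all symmetric }F\text{ and all }a>0 .$$

THEOREM 4. *If a sequence of translation equivariant estimates satisfies (9.1) for some $\lambda,\beta>0$, then*

$$\limsup_{a\to0}\frac{e(\Phi,a)}{a^2/2}\le\frac1{1+\lambda}.$$

PROOF. Write $I(G,F)$ for the Kullback–Leibler number. We use the following consequence of the law of large numbers: if $G^N(E_N)$ stays away from zero along a subsequence, then $F^N(E_N)\ge\exp\{-NI(G,F)-o(N)\}$ along it.

Let $a,b>0$ be small. Put $\tau=a+2b$ and $g=\tau/(1+\lambda)$, and choose $p$ with $(\tau-g)^2/(2\lambda)<p<\min(\beta,1)$. Let $H$ be the set of $x$ for which the fractional part of $Mx^2$ is at least $p$. Let $F$ be $\Phi$ conditioned on $H$, which is symmetric. Let $G$ be $\Phi_g$ conditioned on $\tau+H$.

As $M\to\infty$, the indicator of $H$ tends weakly to $1-p$, so that

$$I(G,F_\tau)\to(\tau-g)^2/2,\qquad I(G,\Phi)\to g^2/2-\log(1-p).$$

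For integers $(j,l)\ne(0,0)$, the Gaussian integral of $\exp\{2\pi iM[jx^2+l(x-u)^2]\}$ with respect to $\Phi_{u/2}$ tends to zero uniformly in $u\ge2b$. Indeed, the phase has quadratic coefficient $2\pi M(j+l)$, and if this vanishes its slope is at least $8\pi Mb$ in absolute value. By Weyl's criterion, $\Phi_{u/2}(H\cap(u+H))\to(1-p)^2$ uniformly in $u\ge2b$. The affinity of $F$ and $F_u$ is

$$\rho(u)=e^{-u^2/8}\,\Phi_{u/2}(H\cap(u+H))/\Phi(H),$$

and therefore $\limsup_{M}\bar\rho(2b)\le1-p$.

For large $M$, (9.1) now gives $e(F,b)>I(G,F_\tau)$. It follows that $G^N\{|T_N-\tau|>b\}\to0$. Thus $G^N\{T_N>a\}\to1$, and hence $e(\Phi,a)\le I(G,\Phi)$. Let $M\to\infty$, then let $p$ decrease to its lower bound, and finally let $b\to0$. The result is

$$e(\Phi,a)\le\frac{a^2}{2(1+\lambda)^2}+\frac{\lambda a^2}{2(1+\lambda)^2}+O(a^4)=\frac{a^2}{2(1+\lambda)}+O(a^4),$$

which proves the theorem.

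An equivariant estimate that is fully efficient at the normal distribution in Bahadur's sense therefore satisfies (9.1) for no positive $\lambda$. One that satisfies it for every $\lambda<\frac14$ has normal efficiency at most $.8$.
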